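# Convexity in the constants of integration: what "cone-free" Geometric Programming formulations can express

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "cone-free" primal-dual methods of Nemirovski and Tunçel apply, with an explicit barrier and an explicit Legendre transformation, to sets described with additional variables by semidefinite constraints and constraints $e^a\le b$. We determine which functions have such a description locally, outside a nowhere dense set of exceptional points. Write the function by an irredundant, possibly implicit, exp-log formula, and give every logarithm and exponential its constant of integration. At a nonexceptional point, a description exists if and only if the result is jointly convex in the variables and these constants. If it is, second-order cones suffice as the semidefinite constraints. If it is not, no convex semialgebraic constraints help. In particular, $x\ln x$ has no such description on any interval. We also construct one three-dimensional cone whose barrier and conjugate barrier have closed forms. Together with second-order cones it describes, over a polytope, every convex function that has a positive definite Hessian and is given locally by nonsingular exp-log formulas.

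**Key words.** self-concordant barriers, Legendre transformation, Geometric Programming, entropy, extended formulations, Ax's theorem

## 1. Introduction

Nemirovski and Tunçel [10] showed that primal-dual interior-point methods do not need a conic formulation. It suffices to write the feasible domain as
$$Q=\{x:\ \exists \xi:\ Ax+B\xi+b\in \operatorname{Dom}\Phi\},\tag{1.1}$$
where $\Phi$ is a self-concordant barrier with known Legendre transformation $\Phi_*$. Their two main nonconic building blocks are
$$\mathrm{Exp}=\{(a,b):e^a\le b\},\qquad \mathrm{Ent}=\{(y,s):y\ge0,\ y\ln y\le s\}.$$
For Exp, both $\Phi$ and $\Phi_*$ are explicit. For Ent, evaluating $\Phi_*$ requires solving a transcendental equation. Section 7.1 of [10] observes that the sets (1.1) are closed under products, intersections, and affine images and preimages.

This suggests a question: *what does this calculus generate from the explicit blocks, namely Exp and the semidefinite cones?* For instance, can entropy be handled by the Geometric Programming barrier after a reformulation? In conic optimization the question does not arise, since the closed conic hulls of Exp and Ent are linearly isomorphic. The cone-free calculus, however, has no conic hull operation.

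Our answer is a second-derivative test. In a formula for $f$, replace each $\ln g$ by $\ln g-c_i$ and each $\exp g$ by $\exp(g+c_i)$, and call the result $F(x,c)$. Suppose the formula is irredundant and $F''$ has locally constant rank; the rank condition fails only for a nowhere dense set of $x$. Theorem 3.3 says that then

> $f$ can be described locally by Exp and semidefinite constraints if and only if $F$ is locally convex jointly in $(x,c)$.

The theorem also shows that every function with such a description has an exp-log formula, possibly implicit, on an open dense set. So it classifies all these functions at generic points.

For entropy, $F=x\ln x-xc$ is not convex, and no reformulation exists. By contrast, $x^2+x\ln x+\ln^2x$ passes the test on all of $(0,\infty)$. We also obtain the following.

- If $f''\succ0$ and both $f$ and its Legendre transformation can be described in this way, then $f$ is generically an algebraic function plus a linear combination of logarithms of algebraic functions. The converse holds too (Corollary 6.1).
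- Ent cannot describe Exp either, and the two blocks together cannot describe $x^2-x\ln x$ on any interval (Section 6.3).
- One explicit cone removes these obstructions for exp-log functions with positive definite Hessian on polytopes (Theorem 6.4).

**Earlier work.** The class generated by Exp and semidefinite constraints was studied by Chandrasekaran and Shah [4] under the name conic geometric programming. Karimi and Tunçel [9] developed the cone-free framework further, with Exp and Ent as separate blocks.

For semialgebraic sets, smoothness and positive curvature are enough. A compact convex body with these properties has a semidefinite representation by Helton and Nie [7], and a second-order cone representation by Scheiderer [17]. Without them, semidefinite representability can fail [16]. The obstruction we know for products of exponential cones, due to Saunderson [15], rests on neighborliness of faces and says nothing about smooth planar arcs. The obstruction found here occurs at analytic points of positive curvature, and at generic points it is the only one.

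Perturbing a logarithm by a constant is Liouville's device (see [13]), and our formulas are real versions of implicitly elementary functions [12]. Lemma 2.2 is Ax's argument [1]. Lemma 2.3 adapts [17, Lemma 3.12]. Building a representation by decomposing supporting inequalities follows [6].

Section 2 collects the tools and Section 3 states the criterion. Sections 4 and 5 prove its necessity and sufficiency. Section 6 contains the applications and extensions.

## 2. Preliminaries

**2.1. Notation.** We write $T[h]$ for the value of a quadratic form $T$ at $h$. Exponentials and logarithms of vectors act componentwise, and $v^q=\prod_i v_i^{q_i}$.

Let $\mathcal D$ be a family of closed convex sets, called *blocks*. A set is *$\mathcal D$-representable* if it has the form
$$\{x:\ \exists\xi:\ A_j(x,\xi)\in D_j,\ j=1,\dots,m\},\tag{2.1}$$
where the $A_j$ are affine and each $D_j$ is a block or the cone of positive semidefinite $2\times2$ matrices. Linear constraints are thereby included. For $\mathcal D=\emptyset$ we call the set *conic quadratic*. The convex hull of finitely many bounded conic quadratic sets is conic quadratic (cf. [2]).

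A set is *weakly $\mathcal D$-representable* if it is the closure of a set (2.1) in which the $D_j$ may also be arbitrary convex semialgebraic sets. A continuous function is (weakly) $\mathcal D$-representable *at $x_0$* if the epigraph of its restriction to some closed cube centered at $x_0$ is. Our positive results concern the strong notion, and our negative results concern the weak one.

*Remark 2.1.* These notions enclose (1.1) from both sides. If $\operatorname{Dom}\Phi$ is a product of semialgebraic sets and interiors of blocks, then $\operatorname{cl}Q$ is weakly representable.

Conversely, let $X$ be a set (2.1) with nonempty interior, and let each $D_j$ be planar or a three-dimensional cone. A constraint that is never satisfied strictly confines $A_j(x,\xi)$ to a polyhedral face, so it can be replaced by linear constraints. After the implied linear equations are eliminated, the system is strictly feasible. Hence $\operatorname{int}X$ has the form (1.1), with $\Phi$ a direct sum of barriers of the $D_j$ and of half-lines.

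**2.2. Basic facts.** A *Nash* function is an analytic function with semialgebraic graph.

**F.I.** [3, Chapters 2 and 8] Conditions built from polynomial inequalities and quantifiers define semialgebraic sets. A semialgebraic set has the same dimension as its Zariski closure. Nash functions are closed under composition, differentiation and the implicit function theorem. If $g$ is a Nash map near $0$, there is a Nash map $h$ such that the graph of $(g,h)$ is locally the zero set of a polynomial map with surjective derivative (Artin–Mazur).

**F.II.** [5, 18] If a set-valued map with nonempty values is definable in $(\mathbb R,+,\cdot,\exp)$, it has a definable selection. A definable map on an open set is analytic on an open dense subset. A definable set without interior is nowhere dense.

**F.III.** [14, Proposition 4] Let $\mathbb K\supset\mathbb R$ be a field, let $v_i\in\mathbb K^\times$ and $w\in\mathbb K$, and let $\rho_i$ be reals that are linearly independent over $\mathbb Q$. If $\sum_i\rho_i\,dv_i/v_i=dw$ in the module of differentials $\Omega_{\mathbb K/\mathbb R}$, then all $v_i$ are algebraic over $\mathbb R$. When the $v_i$ are analytic functions on a connected set, this means that they are constant.

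**2.3. Two lemmas.** We call functions *independent* if no nontrivial rational combination of them is constant.

**Lemma 2.2.** *Let $\varphi$ be an analytic map from an open ball $U\subset\mathbb R^n$ to $\mathbb R^p$. Suppose its components include $x$, independent functions $w=(w_1,\dots,w_r)$, and $v=e^w$. Use the same letters for the corresponding coordinates on $\mathbb R^p$. Let $\Sigma\supset\varphi(U)$ be semialgebraic. Then there are $x'\in U$ and a Nash manifold $W\subset\Sigma$ through $\varphi(x')$ on which $(x,\ln v-w)$ is a submersion.*

*Proof.* Let $\mathbb K$ be the field of meromorphic functions on $U$, and put $\omega_j=dv_j/v_j-dw_j\in\Omega_{\mathbb K/\mathbb R}$. We claim that the $dx_i$ and $\omega_j$ are linearly independent over $\mathbb K$.

The $\mathbb K$-linear maps $dh\mapsto\partial_ih$ annihilate every $\omega_j$, so a relation can involve only the $\omega_j$. Take a relation $\sum g_j\omega_j=0$ of minimal support, with one coefficient equal to 1. The Lie derivatives
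$$g\,dh\mapsto(\partial_ig)\,dh+g\,d(\partial_ih)$$
also annihilate every $\omega_j$. Thus $\sum_j(\partial_ig_j)\omega_j=0$, and minimality gives $g\in\mathbb R^r$.

Write $g=\sum_l\rho_lq_l$ with nonzero integer vectors $q_l$ and $\mathbb Q$-linearly independent reals $\rho_l$. Then $\sum_l\rho_l\,d(v^{q_l})/v^{q_l}=d(g\cdot w)$. By F.III, $q_l\cdot w$ is constant. This contradiction proves the claim.

The Zariski closure $V$ of $\varphi(U)$ is irreducible, and its function field embeds in $\mathbb K$. So outside a proper algebraic subset, $V$ is nonsingular and the forms $dx_i,\omega_j$ are pointwise independent. Choose $\varphi(x')$ outside this subset, and outside the zeros of those polynomials describing $\Sigma$ that do not vanish on all of $V$. A small neighborhood $W$ of $\varphi(x')$ in $V$ has the required properties. ∎

**Lemma 2.3.** *Let $g$ be a Nash map defined near $0\in\mathbb R^d$. Let affine functions $L_\tau$ and points $\eta_\tau$ depend continuously on $\tau$, with $\eta_{\tau_0}=0$. Assume that $L_\tau\circ g$ and its gradient vanish at $\eta_\tau$, and that $(L_{\tau_0}\circ g)''(0)\succ0$. Then there is a bounded conic quadratic set $C$ that contains $g(\eta)$ for all $\eta$ near $0$ and on which $L_\tau\ge0$ for all $\tau$ near $\tau_0$.*

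*Proof.* By F.I, we may replace $\mathbb R^d$ locally by a manifold $\{z:P(z)=0\}$, where $P$ is polynomial with surjective derivative and $g$ is a coordinate projection. Let $z_\tau$ correspond to $\eta_\tau$, and put $z_0=z_{\tau_0}$. There are continuous Lagrange multipliers $\nu_\tau$ such that
$$S_\tau=L_\tau\circ g-\nu_\tau\cdot P+R|P|^2$$
and its full gradient vanish at $z_\tau$. For large $R$ we have $S_{\tau_0}''(z_0)\succ0$. Taylor's formula gives
$$S_\tau(z)=(z-z_\tau)^TM_\tau(z)(z-z_\tau).$$
Here $M_\tau$ is a symmetric matrix polynomial of degree at most some fixed $D$, it is continuous in $\tau$, and $M_{\tau_0}(z_0)\succ0$.

In the space of such matrix polynomials, consider the convex cone generated by all $\rho\,ee^T$, where $e$ is a constant vector and $\rho$ is a polynomial with $\rho(z_0)>0$. Its closure contains $\pm\rho\,ee^T$ whenever $\rho(z_0)=0$. Hence the closure contains every $M$ with $M(z_0)\succeq0$. So $M_{\tau_0}$ is interior to the cone, and therefore to a finitely generated subcone. For $\tau$ near $\tau_0$ we obtain
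$$S_\tau=\sum_l\kappa_l(\tau)\,\rho_l\,\bigl(\phi_l-\phi_l(z_\tau)\bigr)^2,\qquad\kappa_l(\tau)\ge0,$$
with finitely many fixed linear forms $\phi_l$ and fixed polynomials $\rho_l$ positive at $z_0$.

Consider the linear functionals $\Lambda$ on polynomials of a fixed, sufficiently large degree that satisfy
$$\Lambda1=1,\qquad\Lambda P=0,\qquad\Lambda|P|^2=0,\qquad\begin{pmatrix}\Lambda\rho_l&\Lambda(\rho_l\phi_l)\\ \Lambda(\rho_l\phi_l)&\Lambda(\rho_l\phi_l^2)\end{pmatrix}\succeq0 .$$
The vectors $\Lambda g$ form a conic quadratic set, and $L_\tau(\Lambda g)=\Lambda S_\tau\ge0$. Evaluation at any point of the manifold near $z_0$ is such a functional. Intersecting the set with a cube centered at $g(0)$ gives $C$. ∎

## 3. Constants of integration

**3.1. The setup.**

**Definition 3.1.** A *presentation* of $f$ at $x_0\in\mathbb R^n$ consists of a point $u^0\in\mathbb R^k$, a Nash map $G$ with values in $\mathbb R^k$, and a Nash function $g$. Both $G$ and $g$ are defined near $p_0=(x_0,u^0,e^{u^0})$. We require that the system
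$$G(x,u,e^{u+c})=0$$
hold at $(x,u,c)=(x_0,u^0,0)$ and have a nonsingular Jacobian in $u$ there. With $u(x,c)$ its local solution, we put
$$v=e^{u+c},\qquad F(x,c)=g(x,u,v),\qquad\lambda=\partial F/\partial c,$$
and we require $F(x,0)=f(x)$.

Equivalently, a presentation is a small connected Nash manifold $Z$ with Nash functions $x,u,v,F$, such that $(x,c)=(x,\ln v-u)$ is a chart and $F(x,0)=f(x)$. In the notation above, $Z=\{G=0\}$. All derivatives below are taken in the chart $(x,c)$. By implicit differentiation, such derivatives of Nash functions on $Z$ are again Nash functions on $Z$.

Every composition of Nash functions, exponentials and logarithms of positive quantities has a presentation. A term $\exp h$ contributes the equation $u_i=h$ and becomes $v_i=\exp(h+c_i)$. A term $\ln h$ contributes $v_i=h$ and becomes $u_i=\ln h-c_i$.

A presentation is *irredundant* if

- **(I1)** the functions $u_i(\cdot,0)$ are independent, and
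- **(I2)** no nontrivial rational combination of the functions $\lambda_i(\cdot,0)$ vanishes identically.

A point $x$ is *regular* if $F''$ has constant rank near $(x,0)$. In particular, $x$ is regular whenever $F''(x,0)$ is nonsingular.

**Lemma 3.2.** *(i) Under (I1), a Nash function on $Z$ that vanishes at $(x,0)$ for an open set of $x$ vanishes identically. Moreover, the regular points form an open dense set.*

*(ii) A presentation of $f$ at $x_0$ with the least possible $k$ is irredundant.*

*Proof.* (i) By Lemma 2.2, the zero set of the function contains a manifold of dimension at least $n+k=\dim Z$. So the function vanishes on an open subset of $Z$, and hence everywhere. Applying this to a nonzero minor of $F''$ of maximal order shows that regular points are dense. They clearly form an open set.

(ii) The substitutions $u_i\mapsto M_i\cdot u$, $v_i\mapsto v^{M_i}$, where $M\in GL_k(\mathbb Q)$ has rows $M_i$, turn presentations into presentations.

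If (I1) fails, we may therefore assume $u_k(\cdot,0)\equiv\alpha$. Substitute $u_k=\alpha$ and $v_k=e^\alpha$ in $G$ and $g$. Keep $k-1$ equations whose Jacobian in $u_1,\dots,u_{k-1}$ is nonsingular. This lowers $k$.

If (I1) holds and (I2) fails, we may assume $\lambda_k(\cdot,0)\equiv0$. By (i), $F$ does not depend on $c_k$. Cut $Z$ by an affine hyperplane through $p_0$ transversal to $\partial/\partial c_k$. The section has the chart $(x,c_1,\dots,c_{k-1})$, so it is a presentation of $f$ with smaller $k$. ∎

**3.2. The criterion.**

**Theorem 3.3.** *Let $f$ be continuous near $x_0$.*

*(i) If $f$ is weakly Exp-representable at $x_0$, then $f$ has a presentation at every point of an open dense subset of a neighborhood of $x_0$.*

*Suppose now that an irredundant presentation of $f$ at $x_0$ is given.*

*(ii) If $f$ is weakly Exp-representable at $x_0$, then $F''(x_0,0)\succeq0$.*

*(iii) If $x_0$ is regular and $F''(x_0,0)\succeq0$, then $f$ is Exp-representable at $x_0$.*

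*Remark 3.4.* At a regular point, $F''(x_0,0)\succeq0$ is equivalent to convexity of $F$ near $(x_0,0)$. At such a point it does not matter whether Exp is supplemented by second-order cones, by semidefinite cones, or by all convex semialgebraic sets. Regularity cannot be dropped from (iii), even if $F$ is convex; see Remark 4.2.

## 4. Necessity

For reals $a$ and $b>0$, define affine functions of $(\alpha,\beta)$ by
$$\ell^{\rm Exp}_{a,b}=\frac\beta b-1-(\alpha-a),\qquad\ell^{\rm Ent}_{a,b}=\frac{\beta-(a+1)\alpha}{b}+1 .$$
When $b=e^a$, the first supports Exp at $(a,b)$ and the second supports Ent at $(b,ab)$. If $b'=e^{a'}$, $a=a'+\delta$ and $b=e^{a+\gamma}$, then up to third-order terms
$$\begin{aligned}\ell^{\rm Exp}_{a',b'}(a,b)&=e^{\delta+\gamma}-1-\delta\ \approx\ \gamma+\tfrac12(\delta+\gamma)^2,\\ \ell^{\rm Ent}_{a',b'}(b,ab)&=e^{\delta+\gamma}(\delta-1)+1\ \approx\ -\gamma+\tfrac12(\delta^2-\gamma^2).\end{aligned}\tag{4.1}$$

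The next proposition gives part (i) of Theorem 3.3 and, by continuity, part (ii).

**Proposition 4.1.** *Let $\mathcal D\subset\{\mathrm{Exp},\mathrm{Ent}\}$, and let $f$ be weakly $\mathcal D$-representable at $x_0$. Then every open ball in a small neighborhood of $x_0$ contains a point $x'$ at which $f$ has a presentation. If a presentation at $x_0$ satisfying (I1) is given, $x'$ can be chosen so that the following hold for it at $(x',0)$.*

*(a) If $\mathcal D=\{\mathrm{Exp}\}$, then $F''\succeq\varepsilon(\lambda\cdot d\ln v)^2$, where $\varepsilon>0$ does not depend on the ball.*

*(b) In general, $F''\succeq T[du]-T[dc]$ for some form $T\succeq0$ on $\mathbb R^k$. If $\mathcal D=\{\mathrm{Ent}\}$ and $\lambda\ne0$, one can take $T\neq0$.*

*Proof. Step 1: normal form.* Let $X$ be the epigraph of $f$ over a cube $B$. Eliminating $\xi$ from (2.1), we can write $X=\operatorname{cl}\pi(P)$, where
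$$P=\{(x,t,z_1,\dots,z_m)\in C:\ z_j\in D_j\},\qquad\pi(x,t,z)=(x,t),$$
the set $C$ is convex and semialgebraic, and $D_j\in\mathcal D$. Take $m$ minimal.

If $z_j\in\partial D_j$ throughout $P$, then $z_j$ lies in the intersection of $D_j$ with a line. That constraint is semialgebraic and can be absorbed into $C$, which contradicts minimality. So, by averaging, $P$ contains a point $\bar p$ with $\bar z_j\in\operatorname{int}D_j$ for all $j$. It follows that replacing $C$ by its closure does not change $\operatorname{cl}P$. We assume from now on that $C$ is closed.

Suppose $P$ has a recession direction $d\neq0$ with $\pi d=0$. Then $d$ is a recession direction of $C$, and each $d_j$ is one of $D_j$. Hence
$$P+\mathbb Rd=(C+\mathbb Rd)\cap\{z_j\in D_j+\mathbb Rd_j\ \text{for all } j\}.$$
This set has the same projection as $P$. Some $d_j$ is nonzero, and then $D_j+\mathbb Rd_j$ is a half-plane or the plane. This again contradicts minimality. Therefore $\pi(P)$ is closed, and $\pi(P)=X$.

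*Step 2: optimality conditions.* By F.II, the given ball contains a ball $U$ on which $f$ is analytic and there is an analytic selection $(x,f(x),z(x))\in P$. Shrinking $U$, we may assume that each $j$ is of one of three types throughout $U$:

- $z_j\in\operatorname{int}D_j$;
- $D_j=\mathrm{Ent}$ and $z_j\in\{0\}\times\mathbb R_+$ (we write $j\in J_0$);
- $z_j=(a_j,b_j)$ for Exp, or $z_j=(b_j,a_jb_j)$ for Ent, with $a_j$ analytic and $b_j=e^{a_j}$ (we write $j\in J$).

Put $\ell_j=\ell^{D_j}_{a_j,b_j}$ for $j\in J$, and $\ell_j(\alpha,\beta)=\alpha$ for $j\in J_0$. The selected point $(x,t,z)$ minimizes $\tilde t-f'(x)\cdot\tilde x$ over $P$, and $\bar p$ is a Slater point. So for $y=f'(x)$ there are $\mu_j\ge0$ such that
$$\tilde t-t-y\cdot(\tilde x-x)\ \ge\sum_{j\in J\cup J_0}\mu_j\ell_j(\tilde z_j)\qquad\text{for all }(\tilde x,\tilde t,\tilde z)\in C.\tag{4.2}$$

*Step 3: varying the constants.* If no presentation is given, omit everything below that refers to it. Extend $u(\cdot,0)$ to an independent tuple $w=(u,w'')$ such that $a_j=M_j\cdot w+\alpha_j$ for all $j\in J$, with rational vectors $M_j$ and constants $\alpha_j$. Let
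$$\varphi(x)=(x,w(x),e^{w(x)},f(x),z(x)).$$
Write $(x,w,\bar v,t,z)$ for the coordinates of the target space, with $\bar v=(v,v'')$. Where $\bar v>0$, define
$$\bar c=(c,c'')=\ln\bar v-w,\qquad a_j=M_j\cdot w+\alpha_j,\qquad b_j=e^{\alpha_j}\bar v^{M_j}.$$
Then $\ln b_j-a_j=M_j\cdot\bar c$.

Let $\Sigma$ be the set of points with $\bar v>0$ at which

- $(x,t,z)\in C$;
- $z_j$ equals $(a_j,b_j)$ or $(b_j,a_jb_j)$, according to the block, for $j\in J$, and $z_j\in\{0\}\times\mathbb R_+$ for $j\in J_0$;
- (4.2) holds for some $y$ and some $\mu\ge0$;
- $(x,u,v)\in Z$ and $t=g(x,u,v)$.

These conditions are semialgebraic and hold on $\varphi(U)$. Lemma 2.2 gives $x'\in U$ and $W\subset\Sigma$ on which $(x,\bar c)$ is a submersion.

Cut $W$ by affine hyperplanes through $\varphi(x')$ until $(x,\bar c)$ is a chart. At nearby points of the section with $\bar c=0$, we have $(x,t,z)\in P$, and each $\ell_j$ is nonnegative on $D_j$. So (4.2) forces $t=f(x)$ there. The section is therefore a presentation of $f$ at $x'$.

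*Step 4: second derivatives.* Fix $y=f'(x')$ and the $\mu_j$ and $\ell_j$ belonging to $x'$. By (4.2), the function
$$F(x,c)-f(x')-y\cdot(x-x')-\sum_{j\in J}\mu_j\ell_j(z_j)$$
is nonnegative on $W$ and vanishes at $\varphi(x')$. By (4.1), its first and second derivatives give
$$(\lambda,0)=\sum_{\rm Exp}\mu_jM_j-\sum_{\rm Ent}\mu_jM_j,\tag{4.3}$$
$$F''[dx,dc]\ \ge\ \sum_{\rm Exp}\mu_j(M_j\cdot d\ln\bar v)^2+\Gamma[dw]-\Gamma[d\bar c],\qquad\Gamma=\sum_{\rm Ent}\mu_jM_jM_j^T.\tag{4.4}$$
Inequality (4.4) holds on the tangent space of $W$, where $(dx,d\bar c)$ takes arbitrary values.

For (a), evaluate (4.2) at $\bar p$. With $\bar z_j=(\bar a_j,\bar b_j)$ we have $\ell_j(\bar z_j)\ge\ln\bar b_j-\bar a_j>0$. The convex function $f$ is Lipschitz near $x_0$. Hence $\sum\mu_j\le1/\varepsilon$ for some $\varepsilon>0$ independent of $x'$. Now (4.3), (4.4) and the Cauchy–Schwarz inequality give (a).

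For (b), put $T[\xi]=\min_{\xi''}\Gamma[(\xi,\xi'')]$. Given $(dx,dc)$, choose $dc''$ so that $\Gamma[d\bar c]=T[dc]$. Since $\Gamma[dw]\ge T[du]$, inequality (4.4) gives the claim. If there are no Exp blocks, (4.3) and Cauchy–Schwarz give $(\lambda\cdot\xi)^2\le(\sum\mu_j)\,T[\xi]$ for all $\xi$. So $\lambda\neq0$ implies $T\ne0$. ∎

*Remark 4.2.* Let $f(x)=\ln(1+x)-x+x^2/2-x^3/3+x^4$. Then $f''=9x^2+O(x^3)$, so $F=f(x)-c$ is convex near $(0,0)$. But (a) would require $f''(x')\ge\varepsilon/(1+x')^2$ at points $x'$ arbitrarily close to $0$. So $f$ is not weakly Exp-representable at the nonregular point $0$.

## 5. Sufficiency

**5.1. A general scheme.** Fix a presentation of $f$ at $x_0$. Suppose we have Nash maps $z_j$ on $Z$ with $z_j(x,0)\in D_j$. Suppose also that we have affine functions $\ell_{j,\tau}$ that are nonnegative on $D_j$ and continuous in a parameter $\tau$ near $x_0$. Put
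$$\Pi=(x,F,z_1,\dots,z_m),\qquad L_\tau(x,t,z)=t-f(\tau)-f'(\tau)\cdot(x-\tau)-\sum_j\ell_{j,\tau}(z_j).$$

**Lemma 5.1.** *Assume that some conic quadratic set $C$ contains $\Pi(x,0)$ for all $x$ near $x_0$, and that $L_\tau\ge0$ on $C$ for all $\tau$ near $x_0$. Then $f$ is $\{D_j\}$-representable at $x_0$. Such a set $C$ exists if $L_\tau\circ\Pi$ and its gradient vanish at $(\tau,0)$ and $(L_{x_0}\circ\Pi)''(x_0,0)\succ0$.*

*Proof.* For a small cube $B$, consider the system
$$x\in B,\qquad t'\le t,\qquad(x,t',z)\in C,\qquad z_j\in D_j.$$
If $x\in B$ and $t\ge f(x)$, then $\Pi(x,0)$ provides a solution. Conversely, for any solution, $L_x\ge0$ gives $t\ge f(x)$. The last assertion is Lemma 2.3. ∎

We will use the following $2k$ copies of Exp. For an integer $N\ge1$ and $s=\pm1$, put $z_{is}=(su_i/N,\ v_i^{s/N})$. Let $\sigma(\tau)\in\mathbb R^k$ be continuous. Let $\ell_{is,\tau}$ be $N\max\{s\sigma_i(\tau),0\}$ times the function $\ell^{\rm Exp}$ that supports Exp at $z_{is}(\tau,0)$. The exact formula in (4.1) gives, uniformly near $p_0$,
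$$\sum_{i,s}\ell_{is,\tau}(z_{is})=\sigma(\tau)\cdot c+E,\qquad0\le E\le\frac{\rm const}N\,|\ln v-\ln v(\tau,0)|^2.\tag{5.1}$$
So Exp supplies any term linear in $c$, at an arbitrarily small second-order cost. The cost must still be paid when $F''$ is singular. The next lemma shows that it vanishes in the directions where $F''$ does.

**5.2. The directions in which $F$ is flat.**

**Lemma 5.2.** *If (I2) holds and $x_0$ is regular, then $dv=0$ on $\operatorname{Ker}F''$ at all points near $p_0$.*

*Proof.* The gradient $F'=(y,\lambda)$ is a Nash map of constant rank. Its fibers are Nash manifolds with tangent spaces $\operatorname{Ker}F''$. By (I2) and Baire's theorem, the points at which the numbers $\lambda_1,\dots,\lambda_k$ are linearly independent over $\mathbb Q$ are dense.

Take a Nash arc in the fiber through such a point. Along it $y$ and $\lambda$ are constant, so $dF=y\cdot dx+\lambda\cdot dc$ reads
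$$\sum_i\lambda_i\,\frac{dv_i}{v_i}=d(F-y\cdot x+\lambda\cdot u).$$
All the functions here are algebraic in the parameter of the arc. So the identity holds in the module of differentials of the field that they and the parameter generate. By F.III, $v$ is constant on the arc. This proves the claim on a dense set. Since the rank is constant, the claim extends by continuity. ∎

*Proof of Theorem 3.3(iii).* By Remark 3.4, $F$ is convex near $p_0$. Let $r$ be the rank of $F''$. Choose $r$ components $\eta$ of $F'-F'(p_0)$ with independent differentials. By Lemma 5.2, $(dx,du)$ is injective on $\operatorname{Ker}F''(p_0)$. So we can complete $\eta$ to a Nash chart $(\eta,\zeta)$ of $Z$, where $\zeta$ consists of components of $(x-x_0,u-u^0)$. In this chart, $F'$ and $v$ depend on $\eta$ only.

For points $p,p'$ written in the coordinates $(x,c)$, let
$$\Delta(p,p')=F(p)-F(p')-F'(p')\cdot(p-p').$$
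Let $H>0$ be a local Lipschitz constant of $F'$, and put $q=p-(F'(p)-F'(p'))/H$. For $p,p'$ near $p_0$,
$$0\le\Delta(q,p')\le\Delta(p,p')-\frac{|F'(p)-F'(p')|^2}{2H}.$$
Hence $\Delta(p,p')\ge|\eta(p)-\eta(p')|^2/(2H)$. Also $\Delta(p,p')\le(F'(p)-F'(p'))\cdot(p-p')$, so $\Delta(p,p')=0$ when $\eta(p)=\eta(p')$.

Use the blocks (5.1) with $\sigma(\tau)=\lambda(\tau,0)$, and write $\eta_\tau=\eta(\tau,0)$. Then $L_\tau\circ\Pi=\Delta(\cdot,(\tau,0))-E$. Since $v$ is a smooth function of $\eta$, for large $N$ we get
$$L_\tau\circ\Pi\ \ge\ \frac{|\eta-\eta_\tau|^2}{4H},\qquad\text{and}\quad L_\tau\circ\Pi=0\ \text{ when }\eta=\eta_\tau .$$
Let $\zeta^l$ be the vertices of a small cube centered at $\zeta=0$. Lemma 2.3 applies to each Nash map $\eta\mapsto\Pi(\eta,\zeta^l)$ and gives a bounded conic quadratic set $C_l$. The convex hull $C$ of these sets is conic quadratic, and $L_\tau\ge0$ on $C$ for $\tau$ near $x_0$.

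It remains to show that $\Pi(x,0)\in C$ for $x$ near $x_0$. Fix a small $\eta$. The gradient of the convex function $F$ is the same at all the points $(\eta,\zeta^l)$. So on their convex hull, taken in the coordinates $(x,c)$, the gradient is constant and $F$ is affine. On this hull $\eta$ and $v$ are constant, so $u=\ln v-c$ is affine. Hence $\zeta$ and $\Pi$ are affine on it as well.

It follows that for every $\zeta$ in the cube, $\Pi(\eta,\zeta)$ is a convex combination of the points $\Pi(\eta,\zeta^l)\in C_l$. These $(\eta,\zeta)$ fill a neighborhood of $p_0$, so Lemma 5.1 applies. ∎

**5.3. From local to global.** Local semidefinite representations are usually glued by taking convex hulls. That requires conic hulls of the blocks, which we do not have. We take maxima instead.

**Lemma 5.3.** *Let $f$ be convex on an open convex set $U$, and let $X\subset U$ be compact. Suppose that at every point of $X$ the function $f$ is analytic, has $f''\succ0$, and is $\mathcal D$-representable. Then there is a function $h$ on $\mathbb R^n$ with $\mathcal D$-representable epigraph such that $h\le f$ on $U$ and $h=f$ on $X$. In particular, if $X$ is a polytope, the epigraph of $f|_X$ is $\mathcal D$-representable.*

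*Proof.* Let $x_0\in X$, and let $B\subset U$ be a cube centered at $x_0$ over which $f$ is representable. Choose a cube $Y\subset f'(B)$ centered at $f'(x_0)$, and put
$$h_0(x)=\min_{z\in B}\max_{y\in Y}\,[f(z)+y\cdot(x-z)].$$
The epigraph of $h_0$ is the sum of the epigraph of $f|_B$ and a polyhedral cone, so it is representable. By the minimax theorem, $h_0$ is the maximum of the affine tangents of $f$ with slopes in $Y$. So $h_0\le f$, with equality near $x_0$. By compactness, the maximum of finitely many such functions serves as $h$. ∎

## 6. Applications and extensions

**6.1. Examples.** All the presentations below are irredundant.

- For $x\ln x$ we have $F=x\ln x-xc$ and $\det F''=-1$.
- For $xe^x$ we have $F=xe^{x+c}$ and $\det F''(x,0)=-e^{2x}$.
- For $\pm x^p$ with $p$ irrational we have $F=\pm x^pe^\gamma$, where $\gamma=c_2-pc_1$. At $\gamma=0$, the Hessian in $(x,\gamma)$ has determinant $-px^{2p-2}$.

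So $x\ln x$, $xe^x$, and $\pm x^p$ with irrational $p>0$ are not weakly Exp-representable at any $x>0$. In particular, the calculus of [10] cannot reduce Ent to Geometric Programming and semidefinite constraints.

For $f=x^2+x\ln x+\ln^2x$ we have $F=x^2+xu+u^2$ with $u=\ln x-c$. At $c=0$,
$$F''=2\left(du+\tfrac12dx\right)^2+\left(\tfrac32-\frac{x+2\ln x}{x^2}\right)dx^2 .$$
This form is positive definite, because $(x+2\ln x)/x^2\le(3x-2)/x^2\le9/8$. By Theorem 3.3 and Lemma 5.3, $f$ is Exp-representable over every compact interval in $(0,\infty)$.

**6.2. Primal-dual symmetry.** The Legendre transformation of $e^x$ is $y\ln y-y$, so our class is not closed under conjugation. We can identify its symmetric part.

**Corollary 6.1.** *Let $f$ be $C^2$ with $f''\succ0$ on a convex neighborhood of $x_0$, and let $f_*$ be its Legendre transformation. Suppose $f$ is weakly Exp-representable at $x_0$ and $f_*$ is weakly Exp-representable at $f'(x_0)$. Then, locally on an open dense subset of a neighborhood of $x_0$,*
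$$f=h+\sum_i\kappa_i\ln\beta_i\qquad\text{with $h$ and $\beta_i>0$ Nash and $\kappa_i\in\mathbb R$}.\tag{6.1}$$
*Conversely, if (6.1) holds near $x_0$, then $f$ is Exp-representable at $x_0$ and $f_*$ is Exp-representable at $f'(x_0)$.*

*Proof.* By Theorem 3.3(i) and Lemma 3.2, we may work near a point at which $f$ has an irredundant presentation. Put $y=F_x$ and $F_*=y\cdot x-F$. These are Nash functions on $Z$, and $(y,c)$ is a chart. So we obtain a presentation of $f_*$. It has the same $u$ and the opposite $\lambda$, so it is irredundant. In the chart $(y,c)$,
$$(F_*)_{yc}=-F_{xx}^{-1}F_{xc},\qquad(F_*)_{cc}=-\left(F_{cc}-F_{cx}F_{xx}^{-1}F_{xc}\right).$$
At $c=0$ both $F''$ and $F_*''$ are positive semidefinite. Hence $(F_*)_{cc}=0$, and then $(F_*)_{yc}=0$. So $F_{xc}=F_{cc}=0$ at $c=0$, and by Lemma 3.2 on all of $Z$.

Thus $F=f(x)+\lambda\cdot c$ with $\lambda$ constant. By Lemma 5.2, $v$ does not depend on $c$. Neither does $F+\lambda\cdot u=f+\lambda\cdot\ln v$. Both are Nash on $Z$, so they are Nash functions of $x$. This is (6.1).

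Conversely, take (6.1) with the fewest terms. Then the $\ln\beta_i$ are independent and the $\kappa_i$ are linearly independent over $\mathbb Q$. The presentation $v=\beta(x)$, $F=f(x)-\kappa\cdot c$ is irredundant, and $F''$ is positive semidefinite of constant rank $n$. So Theorem 3.3(iii) applies. The map $f'$ and its inverse are Nash, so $f_*$ also has the form (6.1). ∎

**6.3. Adding the entropy block.** Proposition 4.1(b) gives a necessary condition when Ent is allowed. Two cases are worth recording.

For $e^x$ described by Ent alone, the condition reads
$$e^x(dx+dc)^2\ge T\,(dx+dc)(dx-dc)\quad\text{with }T>0.$$
It fails when $dx-dc=1$ and $dx+dc$ is small and positive. So *$e^x$ is not weakly Ent-representable at any point*.

For $x^2-x\ln x$, which is convex for $x>1/2$, we have $du=dx/x-dc$. The form $F''-T(du^2-dc^2)$ has no $dc^2$ term, and its mixed term is $2(1+T/x)\,dx\,dc$. It is indefinite for every $T\ge0$. So *this function is not weakly $\{\mathrm{Exp},\mathrm{Ent}\}$-representable at any point*.

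The strict form of the condition is sufficient.

**Proposition 6.2.** *If a presentation of $f$ satisfies $F''\succ T[du]-T[dc]$ at $(x_0,0)$ for some $T\succeq0$, then $f$ is $\{\mathrm{Exp},\mathrm{Ent}\}$-representable at $x_0$.*

*Proof.* After a small perturbation, $T=\sum_jm_jq_jq_j^T$ with $m_j>0$ and $q_j\in\mathbb Q^k$. Use the Ent blocks $z_j=(v^{q_j},(q_j\cdot u)v^{q_j})$, and let $\ell_{j,\tau}$ be $m_j$ times the function $\ell^{\rm Ent}$ at $z_j(\tau,0)$. Add the blocks (5.1) with $\sigma(\tau)=\lambda(\tau,0)+\sum m_jq_j$.

By (4.1), $L_\tau\circ\Pi$ and its gradient vanish at $(\tau,0)$. Its Hessian for $\tau=x_0$ is $F''-T[du]+T[dc]+O(1/N)$. For large $N$, Lemma 5.1 applies. ∎

**6.4. One explicit cone that removes the obstruction.** It is natural to look for a better explicit block. The exponential cone is an obvious candidate, but the conjugate of its standard barrier involves the Wright omega function [8]. Instead, let
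$$\psi(\xi)=\sqrt{1-\xi^2}\,e^{\xi/4},\qquad\mathcal N(\alpha,\beta)=\alpha\,\psi(\beta/\alpha),\qquad K=\{(\alpha,\beta,z):|\beta|\le\alpha,\ z\le\mathcal N(\alpha,\beta)\},$$
with $\mathcal N(0,0)=0$. The barrier below is modeled on that of the geometric mean cone (see [8]). The last step in verifying self-concordance is the compatibility argument of [11, Chapter 5].

**Proposition 6.3.** *The function $\Phi=-\ln(\mathcal N-z)-9\ln\mathcal N$ is a 10-logarithmically homogeneous self-concordant barrier for $K$. Its Legendre transformation is*
$$\Phi_*(p,q,\sigma)=-\ln\sigma-9\ln\left(-\frac{p+q\xi}{\psi(\xi)}-\sigma\right)+9\ln9-10.$$
*Here $p<-|q|$, the arguments of both logarithms are positive, and $\xi$ is the unique root in $(-1,1)$ of the cubic $4(q+p\xi)=(1-\xi^2)(p+q\xi)$.*

*Proof.* Put $w=1-\xi^2$ and $\varrho=1+\xi w/2-w^2/16$. Differentiation gives
$$\frac{\psi''}\psi=-\frac\varrho{w^2},\qquad\frac{\psi'''}{\psi''}+3\frac{\psi'}\psi=1+\frac{\varrho'}\varrho .$$
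Since $|\xi w|\le0.4$ and $|w(1-3\xi^2)|\le1$, we have $\varrho\ge0.73$ and $|w\varrho'|\le0.6$. So $\psi$ is strictly concave, and $\chi=w(1+\varrho'/\varrho)/\sqrt\varrho$ satisfies $|\chi|\le3$.

By homogeneity, it suffices to differentiate $\mathcal N$ at a point $(1,\xi)$. Take a direction $(h_0,\xi h_0+h_1)$, and put $a=h_0+h_1\psi'/\psi$ and $b=h_1\sqrt\varrho/w$. Then
$$D\mathcal N=a\mathcal N,\qquad D^2\mathcal N=-b^2\mathcal N,\qquad D^3\mathcal N=(\chi b-3a)\,D^2\mathcal N .$$
For $\mathcal B=-9\ln\mathcal N$, this gives $e^2:=D^2\mathcal B=9(a^2+b^2)$, with $e\ge0$, and
$$|D^3\mathcal B|=9\,|\chi b^3-6ab^2-2a^3|\le9(3+2\sqrt2)(a^2+b^2)^{3/2}\le2e^3 .$$
Also $|D^3\mathcal N|\le3e\,|D^2\mathcal N|$.

Now put $A=|D(\mathcal N-z)|/(\mathcal N-z)$ and $\tilde b^2=-D^2\mathcal N/(\mathcal N-z)$. Normalize the direction so that $D^2\Phi=A^2+\tilde b^2+e^2=1$. Then
$$|D^3\Phi|\le2A^3+3(A+e)\tilde b^2+2e^3=(A+e)\left(3-(A+e)^2\right)\le2 .$$
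The barrier property and the logarithmic homogeneity are clear.

To compute $\Phi_*$, first maximize over $z$, which gives $z=\mathcal N-1/\sigma$. Then maximize along each ray in $(\alpha,\beta)$. This gives the displayed expression, and it remains to minimize $-(p+q\xi)/\psi(\xi)$ over $\xi$. The stationarity condition is the cubic. Its root is unique because $\psi$ is strictly concave. ∎

**Theorem 6.4.** *If $f$ has a presentation at $x_0$ and $f''(x_0)\succ0$, then $f$ is $K$-representable at $x_0$. If $f$ is convex near a polytope $X$ and these assumptions hold at every point of $X$, then the epigraph of $f|_X$ is $K$-representable.*

*Proof.* Let $v^0=e^{u^0}$. For $i\le k$ and $s=\pm1$, put
$$\xi_{is}=\frac{4s(u_i-u_i^0)}N,\qquad\omega_{is}=1+sR\left(\frac{v_i-v_i^0}{v_i^0}-(u_i-u_i^0)\right),$$
$$z_{is}=\omega_{is}\cdot\left(1,\ \xi_{is},\ \sqrt{1-\xi_{is}^2}\,(v_i/v_i^0)^{s/N}\right)=\omega_{is}\cdot\left(1,\ \xi_{is},\ \psi(\xi_{is})e^{sc_i/N}\right).$$
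These maps are Nash near $p_0$, and $z_{is}(x,0)\in K$. At $p_0$ we have $\omega_{is}=1$ and $d\omega_{is}=sR\,dc_i$.

Write $\xi'$ and $\omega'$ for the values of $\xi_{is}$ and $\omega_{is}$ at $(\tau,0)$. The linear function
$$\hat\ell_{is,\tau}(\alpha,\beta,z)=\frac N{\omega'\psi(\xi')}\left[\alpha\psi(\xi')+\psi'(\xi')(\beta-\alpha\xi')-z\right]$$
is nonnegative on $K$, by concavity of $\psi$. Moreover,
$$\hat\ell_{is,\tau}(z_{is})=\frac{\omega_{is}}{\omega'}\,(-sc_i+E_{is}),$$
where $E_{is}$ and its gradient vanish at $(\tau,0)$, and its Hessian there is $O(1/N)$.

Take $\ell_{is,\tau}=\mu_{is}(\tau)\hat\ell_{is,\tau}$ with $\mu_{is}(\tau)=1+\max\{-s\lambda_i(\tau,0),0\}$. Then $\sum_s(-s)\mu_{is}=\lambda_i$, so $L_\tau\circ\Pi$ and its gradient vanish at $(\tau,0)$. Its Hessian for $\tau=x_0$ is
$$F''+2R\sum_{i,s}\mu_{is}\,dc_i^2+O(1/N).$$
Since $F_{xx}=f''\succ0$, this form is positive definite when first $R$ and then $N$ are chosen large. Lemma 5.1 gives the first assertion, and Lemma 5.3 gives the second. ∎

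The proof uses the conic structure only to multiply the block by the factor $\omega_{is}$. This factor supplies the convexity in $c$ that $F$ may lack.

By Remark 2.1, the open epigraphs of $x\ln x$ and $e^x$ over compact intervals (in $(0,\infty)$ for the former) have the form (1.1) with a logarithmically homogeneous $\Phi$. Both $\Phi$ and $\Phi_*$ are computed with exponentials, logarithms, square roots and roots of cubics.

**6.5. Limitations.** Theorem 3.3 does not decide representability at nonregular points with $F''\succeq0$. Our constructions come with no bound on the number of blocks, so they do not improve any complexity estimate. Theorem 6.4 covers neither $x\ln x$ near $0$ nor $e^x$ on the whole line. We do not know whether the entire set Ent has a representation (1.1) with $\Phi$ and $\Phi_*$ both in closed form.
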